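# Following a Solution Path Without the Gradient of the Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The differential equation methods of Liu and Grigas trace the minimizers of $f+\lambda\Omega$ without ever evaluating $\nabla\Omega$. We ask what this omission costs when $\Omega$ is a $\nu$-self-concordant barrier. Let $T=\log(\lambda_{\max}/\lambda_{\min})$, and let $\epsilon$ bound the Newton decrement along the computed path. We show that their Euler method needs $\mathcal O(\nu^2T^2/\epsilon)$ Hessians. For $T\ge\sqrt\nu$, this is optimal among all deterministic methods, even if each query also returns the value and all higher derivatives of $\Omega$. Among methods that query near the path, it is optimal for shorter paths too. We then give a randomized variant that needs only $\tilde{\mathcal O}((\nu^2T^2/\epsilon)^{2/3})$ Hessians. Up to the logarithmic factor, this is optimal among randomized methods that query near the path.

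## 1. Introduction

Regularized estimation and interior-point methods both lead to a family of problems

$$
\min_x\ \{f(x)+\lambda\,\Omega(x)\},\qquad \lambda\in[\lambda_{\min},\lambda_{\max}],
\tag{1.1}
$$

whose minimizers form the *solution path*. Liu and Grigas [8] describe this path by an ordinary differential equation and discretize it. Their semi-implicit Euler method is

$$
\lambda_{k+1}=(1-h)\lambda_k,\qquad
x_{k+1}=x_k-h\big(\nabla^2f(x_k)+\lambda_{k+1}\nabla^2\Omega(x_k)\big)^{-1}\nabla f(x_k),
\tag{1.2}
$$

followed by linear interpolation. Under global Lipschitz assumptions, they prove that $\mathcal O(1/\epsilon)$ steps give accuracy $\epsilon$ along the whole path. With one more derivative, a trapezoid method needs $\mathcal O(1/\sqrt\epsilon)$ steps.

Neither method evaluates $\nabla\Omega$. They therefore cannot observe the residual $\nabla f+\lambda\nabla\Omega$ that they are meant to keep small, and they cannot correct it. The same is true of every Runge–Kutta or multistep discretization of the same vector field. This leads to our question: *how many Hessians does it take to follow the path without $\nabla\Omega$, and is (1.2) the best way to do it?*

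We study this question when $\Omega$ is a $\nu$-self-concordant barrier, so that the solution path is a central path. This case is one of the motivations given in [8], but its Lipschitz assumptions exclude it. There is also a familiar benchmark. With gradients, $\mathcal O(\sqrt\nu\,T)$ Newton steps follow the path to constant accuracy [13], where $T:=\log(\lambda_{\max}/\lambda_{\min})$.

### 1.1. Contributions

Put

$$P:=\nu^2T^2/\epsilon .$$

The table lists our bounds on the number of Hessians, up to absolute constants. A method is *local* if its queries lie in the usual Newton neighborhood of the path.

| Method | Upper bound | Lower bound, all methods | Lower bound, local methods |
|---|---|---|---|
| Deterministic | $P$ | $P\min\{1,T/\sqrt\nu\}$ | $P$ |
| Randomized | $P^{2/3}\log^{1/3}P$ | $(P/\nu)^{2/3}$ | $P^{2/3}$ |

Our main contribution is the deterministic lower bound. It shows that (1.2), without any modification, is an optimal method whenever $T\ge\sqrt\nu$. At constant accuracy, withholding the gradient raises the cost from $\mathcal O(\sqrt\nu\,T)$ to $\Theta(\nu^2T^2)$.

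The bound rests on the fact that an error made where the feasible region is narrow can be magnified $\nu$ times once the region widens. A general method could try to avoid this by integrating Hessians along a wider route. We construct a barrier for which every route is narrow in most directions, while the path later widens in each of these directions in turn.

Our second contribution is a randomized version of (1.2) that uses one extra Hessian per step. It beats the deterministic lower bound by a polynomial factor. We prove that it is optimal among local methods up to the factor $\log^{1/3}P$.

### 1.2. Related Literature

*Solution path methods.* The closest work is [8], and our upper bounds start from its observation that the rescaled residual changes only by a Taylor remainder. Zhu and Liu [17] compare Euler and Newton updates for $\ell_2$ regularization and note that they differ essentially by a residual term. Ndiaye et al. [10] bound the size of grids, and Dong, Grigas and Gupta [5] learn the path from gradients. We know of no earlier lower bound for methods that lack $\nabla\Omega$.

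*Interior-point methods.* For linear $f$, the direction in (1.2) is the affine scaling direction of Dikin [4], whose trajectories were studied by Bayer and Lagarias [3]. Monteiro, Adler and Resende [9] analyze a primal-dual affine scaling method without centering steps, and their bound is also quadratic in the logarithm of the gap reduction. Renegar and Sondjaja [15] give a variant for hyperbolic programming. These works use explicit conic structure and aim to reduce the duality gap. Vladu [16] studies the opposite restriction to ours, in which only gradients of the barrier are available. Lower bounds such as [1] come from the shape of the path, whereas ours come from missing information.

*Numerical integration.* The exponents $1$ and $2/3$ of $1/\epsilon$ are the classical ones for integrating a Lipschitz function [2] and for initial value problems [7]. Our concern is their joint dependence on $\nu$ and $T$, in a model where queries may leave the curve of integration. Estimating a gradient difference by a Hessian at a random point of a segment is a known device [6]. So is hiding a direction orthogonal to all queries [11].

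### 1.3. Organization

Section 2 sets up the model and bounds the propagation of errors. Section 3 proves the upper bounds. Section 4 proves the lower bound for arbitrary deterministic methods, and Section 5 treats local and randomized methods. Derivative estimates are collected in the appendix.

### 1.4. Notation

We write $t=1/\lambda$, $\Phi_t=tf+\Omega$ and $H_t=\nabla^2\Phi_t$. The local norm is $\|u\|_{t,x}=(u^\top H_t(x)u)^{1/2}$, and its dual is $\|\cdot\|^*_{t,x}$. The minimizer of $\Phi_t$ is $z_t$, and $\|\cdot\|_{[t]}:=\|\cdot\|_{t,z_t}$. A norm without a subscript is Euclidean. We write $D^j\phi[u]$ for the $j$th derivative of $\phi$ along $u$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. The Differential Equation and Propagation of Errors

**Assumption 2.1.** The function $\Omega$ is a $\nu$-self-concordant barrier, $\nu\ge1$, with positive definite Hessian on an open convex set $Q$. The function $f$ is convex on $Q$. For each $t>0$, $\Phi_t$ is self-concordant and attains its minimum.

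Self-concordance of $\Phi_t$ is automatic when $f$ is linear or convex quadratic. We measure the residual by the Newton decrement

$$\delta_t(x):=\|\nabla\Phi_t(x)\|^*_{t,x}.$$

**Definition 2.2.** A path $\hat x:[\lambda_{\min},\lambda_{\max}]\to Q$ is *$\epsilon$-accurate* if $\delta_{1/\lambda}(\hat x(\lambda))\le\epsilon$ for every $\lambda$.

**Definition 2.3.** A *Hessian-only method* is given $Q$, $f$, $\nu$, $\epsilon$, the parameter interval, and the exact solution at $\lambda_{\max}$. It may query $\nabla^2\Omega$ at adaptively chosen points of $Q$, and all other computation is free. It *succeeds* if it returns an $\epsilon$-accurate path. It *succeeds locally* if, in addition, each query $x$ satisfies $\delta_{1/\lambda}(x)\le1/4$ for some $\lambda$ in the interval.

We use the following standard facts [12, Sections 4.1–4.2]. If $r=\|u\|_{t,x}<1$, then $x+u\in Q$ and

$$
(1-r)^2H_t(x)\preceq H_t(x+u)\preceq(1-r)^{-2}H_t(x),
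\tag{2.1}
$$

$$
\|\nabla\Phi_t(x+u)-\nabla\Phi_t(x)-H_t(x)u\|^*_{t,x}\le \frac{r^2}{1-r}.
\tag{2.2}
$$

Whenever $x+u\in Q$, with no restriction on $r$,

$$
\langle\nabla\Phi_t(x+u)-\nabla\Phi_t(x),u\rangle\ge \frac{r^2}{1+r}.
\tag{2.3}
$$

For $x,y\in Q$,

$$
\|\nabla\Omega(x)\|^*_{t,x}\le\sqrt\nu,\qquad \langle\nabla\Omega(x),y-x\rangle\le\nu.
\tag{2.4}
$$

By (2.3) and (2.1), the condition $\delta_t(x)\le1/4$ implies

$$
\|z_t-x\|_{t,x}\le\tfrac13,\qquad
\tfrac23\|\cdot\|_{[t]}\le\|\cdot\|_{t,x}\le\tfrac32\|\cdot\|_{[t]},
\tag{2.5}
$$

and the dual norms satisfy the same comparison.

In the variable $t$, the differential equation of [8] reads

$$\frac{\mathrm dx}{\mathrm dt}=-H_t(x)^{-1}\nabla f(x).$$

The vector $\nabla\Phi_t(x)$ is constant along each of its solutions. An error in this vector therefore persists, and only the norm that measures it changes. The next proposition bounds this change by adapting the usual ellipsoidal containment argument for barriers [13].

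**Proposition 2.4.** *If $t\le t'$, then $\|w\|^*_{[t']}\le32\nu\,\|w\|^*_{[t]}$ for all $w$.*

*Proof.* Let $S=\{y\in Q:f(y)\le f(z_t)+1/t\}$. For $y\in S$, put $\bar y=(y+z_t)/2$ and $r=\|\bar y-z_t\|_{[t]}$. Convexity and (2.4) give

$$t(f(z_t)-f(\bar y))\le\langle\nabla\Omega(z_t),\bar y-z_t\rangle\le\nu .$$

Since $\bar y-z_t=y-\bar y$, (2.3) and (2.4) yield

$$
r-1\le\langle\nabla\Phi_t(\bar y),y-\bar y\rangle\le t(f(y)-f(\bar y))+\nu\le1+2\nu .
$$

Hence $\|y-z_t\|_{[t]}\le8\nu$ for all $y\in S$.

Now let $\|u\|_{[t']}=1/2$, with the sign of $u$ chosen so that $\langle\nabla f(z_{t'}),u\rangle\le0$. By (2.1), we have $t'\nabla^2f\preceq4H_{t'}(z_{t'})$ on the segment from $z_{t'}$ to $z_{t'}+u$. Thus $f(z_{t'}+u)\le f(z_{t'})+1/(2t')$.

Adding the optimality inequalities for $z_t$ and $z_{t'}$ gives $f(z_{t'})\le f(z_t)$. So both ends of the segment lie in $S$, and

$$\|u\|_{[t]}\le16\nu=32\nu\|u\|_{[t']}.$$

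The claim follows by duality. ∎

## 3. Discretization and Complexity Analysis

Algorithm 1 contains both of our methods.

> **Algorithm 1.** Euler method with optional random feedback.
>
> **Input:** a point $x_0\in Q$ and a number of steps $K$.
>
> 1. Set $t_k=e^{kT/K}/\lambda_{\max}$, $\lambda_k=1/t_k$ and $b_0=0$.
> 2. For $k=0,\dots,K-1$:
>    - $d_k=-H_{t_{k+1}}(x_k)^{-1}\big((t_{k+1}-t_k)\nabla f(x_k)+b_k\big)$ and $x_{k+1}=x_k+d_k$.
>    - Choose $U_k\in[0,1]$ and set $b_{k+1}=\big(H_{t_{k+1}}(x_k+U_kd_k)-H_{t_{k+1}}(x_k)\big)d_k$.
> 3. Return the piecewise linear interpolant $\hat x$ of the points $(\lambda_k,x_k)$.

If all $U_k=0$, then all $b_k=0$, and the algorithm is exactly (1.2) with $h=1-e^{-T/K}$. In the randomized version, the $U_k$ are independent and uniform on $[0,1]$. Then $b_{k+1}$ is an unbiased estimate of the error of step $k$, and the next step removes this estimate. The two versions make $K$ and $2K$ queries, all of them on the returned path.

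**Theorem 3.1.** *Suppose that Assumption 2.1 holds, $T\ge1$, $0<\epsilon\le1/4$, and $\delta_{t_0}(x_0)\le\epsilon/(1200\nu)$.*

1. *If $K\ge10^5P$, then the Euler method (1.2) returns an $\epsilon$-accurate path.*
2. *If $\alpha\in(0,1)$ and $K\ge C\,(P^2\log(P/\alpha))^{1/3}$, then the randomized method returns an $\epsilon$-accurate path with probability at least $1-\alpha$.*

### 3.1. One Step and Its Interpolant

Let $g_k=\nabla\Phi_{t_k}(x_k)$ and $\|\cdot\|_k=\|\cdot\|_{t_k,x_k}$, and put $\rho=4\sqrt\nu\,T/K$. Define

$$
r_k=\int_0^1\big(H_{t_{k+1}}(x_k+ud_k)-H_{t_{k+1}}(x_k)\big)d_k\,\mathrm du,\qquad \zeta_k=r_k-b_{k+1}.
$$

The definition of $d_k$ gives $g_{k+1}=g_k-b_k+r_k$. Hence

$$
g_k=g_0+b_k+\sum_{j<k}\zeta_j .
\tag{3.1}
$$

**Lemma 3.2.** *Suppose that $\rho\le1/20$, $\|g_k\|_k^*\le1/4$ and $\|b_k\|_k^*\le3\rho^2$. Then $x_{k+1}\in Q$, $\|b_{k+1}\|^*_{k+1}\le3\rho^2$, $\|\zeta_k\|_k^*\le4\rho^2$, and*

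$$
\delta_{1/\lambda}(\hat x(\lambda))\le2\|g_k\|_k^*+5\rho^2\qquad\text{for }\lambda\in[\lambda_{k+1},\lambda_k].
$$

*Proof.* Let $a=e^{T/K}-1\le\rho/(2\sqrt\nu)$. Then $H_{t_k}\preceq H_{t_{k+1}}\preceq(1+a)H_{t_k}$ and

$$(t_{k+1}-t_k)\nabla f(x_k)=a(g_k-\nabla\Omega(x_k)).$$

By (2.4),

$$\|d_k\|_{t_{k+1},x_k}\le a(\sqrt\nu+\tfrac14)+3\rho^2\le\rho,$$

so $x_{k+1}\in Q$. In the norm $\|\cdot\|^*_{t_{k+1},x_k}$, (2.1) bounds $b_{k+1}$ by $((1-\rho)^{-2}-1)\rho\le2.2\rho^2$, and (2.2) bounds $r_k$ by $1.1\rho^2$. Passing to $\|\cdot\|^*_{k+1}$ costs a factor $(1-\rho)^{-1}$, and passing to $\|\cdot\|_k^*$ costs a factor $\sqrt{1+a}$. This proves the bounds on $b_{k+1}$ and $\zeta_k$.

Next write $\hat x(\lambda)=x_k+\beta d_k$, $t=1/\lambda$ and $\beta'=(t-t_k)/(t_{k+1}-t_k)$. Linear interpolation in $\lambda$ means that $\beta t=\beta't_{k+1}$, so $0\le\beta-\beta'\le a$. Expanding at $x_k$ gives

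$$
\nabla\Phi_t(\hat x(\lambda))=g_k-\beta'b_k+(\beta-\beta')\nabla^2\Omega(x_k)d_k+r,
\qquad \|r\|^*_{t,x_k}\le1.1\rho^2 .
$$

The right side has norm at most $\|g_k\|_k^*+4.6\rho^2$ in $\|\cdot\|^*_{t,x_k}$. Moving the base point to $\hat x(\lambda)$ costs a factor $(1-\rho)^{-1}$. ∎

**Remark 3.3.** If $\nabla\Omega$ is available, one may take $b_k=g_k$, which gives the short-step Newton method. Then $g_{k+1}=r_k$, and errors do not accumulate. From an exact start, the same estimates give an $\epsilon$-accurate path in $\mathcal O(\sqrt\nu\,T/\sqrt\epsilon)$ steps.

### 3.2. Computational Guarantees

*Proof of Theorem 3.1.* In both parts $K\ge100\sqrt P$, so $\rho\le1/20$ and $\rho^2\le\epsilon/24$. Call $k$ *good* if $x_j\in Q$ and $\|g_j\|_j^*\le\epsilon/4$ for all $j\le k$. The index $0$ is good. Let

$$Z_k=\sum_{j<k,\ j\text{ good}}\zeta_j .$$

We claim that the path is $\epsilon$-accurate whenever

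$$
\|Z_k\|^*_{[t_k]}\le\epsilon/24\qquad\text{for all }k\le K.
\tag{3.2}
$$

Suppose that $k-1$ is good. Repeated use of Lemma 3.2 shows that $\|b_k\|_k^*\le3\rho^2$ and that the path is $\epsilon$-accurate on $[\lambda_k,\lambda_0]$. In particular, (2.5) applies at $x_k$. By (3.1) and Proposition 2.4,

$$
\|g_k\|_k^*\le3\rho^2+\tfrac32\big(48\nu\,\delta_{t_0}(x_0)+\|Z_k\|^*_{[t_k]}\big)\le\epsilon/4 .
$$

So $k$ is good, and the claim follows by induction.

By Lemma 3.2, (2.5) and Proposition 2.4, each term of $Z_k$ has $\|\cdot\|^*_{[t_k]}$-norm at most

$$B:=192\,\nu\rho^2=3072\,\nu^2T^2/K^2 .$$

If $K\ge10^5P$, then $KB\le\epsilon/24$. This proves part 1.

For part 2, both $d_j$ and the event that $j$ is good are determined by $U_0,\dots,U_{j-1}$. Given these variables, $b_{j+1}$ has mean $r_j$. Thus $Z_k$ is a martingale, and $\|\cdot\|^*_{[t_k]}$ is a nonrandom Hilbert norm.

A Hilbert space martingale that starts at zero and has at most $K$ increments, each of norm at most $B$, reaches norm $r$ with probability at most $2\exp(-r^2/(2KB^2))$ [14, Theorem 3.5]. By a union bound, (3.2) fails with probability at most

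$$2K\exp\!\Big(-\frac{K^3}{2\cdot10^{10}P^2}\Big).$$

This is at most $\alpha$ when $C$ is large enough. ∎

## 4. Lower Bound for Deterministic Methods

We now allow queries anywhere in $Q$.

**Theorem 4.1.** *There are absolute constants $c,\nu_0>0$ with the following property. Let $\nu\ge\nu_0$, $T\ge30$ and $0<\epsilon\le1/4$. Suppose that a deterministic Hessian-only method succeeds with at most $N$ queries on every instance with these parameters and linear $f$, in every dimension. Then*

$$
N\ge c\,\frac{\nu^2T^2}{\epsilon}\,\min\Big\{1,\frac T{\sqrt\nu}\Big\}.
$$

*This holds even for $C^\infty$ barriers and an oracle that also returns the value of $\Omega$ and all its derivatives of order three and higher.*

In particular, the trapezoid method of [8] cannot improve on (1.2) over this class when $T\ge\sqrt\nu$. Its faster rate needs control of the fourth derivative, which self-concordance does not provide.

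### 4.1. Rescaling and Perturbation of Barriers

From now on $f$ is linear, and we write $\|u\|_x^2=D^2\Omega(x)[u]$. Suppose that $\Omega$ has positive definite Hessian, tends to infinity at the boundary of $Q$, and satisfies

$$
|D\Omega[u]|\le C\sqrt n\,\|u\|_x,\qquad |D^3\Omega[u]|\le C\|u\|_x^3
\tag{4.1}
$$

with $C\ge1$. Then $C^2\Omega$ is a $C^4n$-self-concordant barrier.

Multiplying both $f$ and $\Omega$ by $C^2$ leaves the path unchanged and multiplies decrements by $C$. It therefore suffices to construct functions satisfying (4.1) for all large $n$, and then to take $n=\nu/C^4$. We suppress this common factor. Upper bounds on the rescaled decrement, and their consequences (2.5), remain true before rescaling.

If $\Omega_0$ satisfies (4.1), then so does $\Omega_0+\Psi$, with a larger absolute constant, provided that $\Psi$ is smooth and bounded and

$$
|D\Psi[u]|\le C\|u\|_x,\qquad |D^2\Psi[u]|\le\tfrac12\|u\|_x^2,\qquad |D^3\Psi[u]|\le C\|u\|_x^3 .
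\tag{4.2}
$$

Here and below, $\|\cdot\|_x$ is the local norm of the unperturbed function $\Omega_0$.

We also use the $2$-self-concordant barrier $-\log(v^2-\|y\|^2)$ of the cone $\|y\|<v$. If $u=(u_v,u_y)$ has local norm less than one for this barrier, then $\|y\pm u_y\|<v\pm u_v$. Hence, for any norm $\|\cdot\|_x$ that dominates this local norm,

$$
|u_v|\le v\|u\|_x,\qquad \|u_y\|\le v\|u\|_x .
\tag{4.3}
$$

### 4.2. A Path That Widens Each Cone in Turn

Let $n\ge16$, and set

$$
J=\lfloor T/30\rfloor,\qquad m=\big\lfloor\min\{n/16,\ \sqrt n\,J/4\}\big\rfloor,\qquad \theta_j=2\pi j/m .
$$

The domain consists of $m$ cones that share a total width of one, together with a scalar $s$:

$$
Q=\Big\{(s,v,y):\ s>0,\ \ \sum_{j=1}^m v_j=1,\ \ y_j\in\mathbb R^{N+1},\ \ \|y_j\|<v_j\Big\}.
$$

We regard $Q$ as an open subset of its affine hull. Put $\tau=\log(1/s)$, and let

$$\gamma(\theta)=J^{-1/2}(e^{\mathrm il\theta})_{l=1}^J\in\mathbb C^J$$

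be the normalized trigonometric moment curve. Define

$$
f=s,\qquad
\Omega_0=-13n\log s-\sum_{j=1}^m\log(v_j^2-\|y_j\|^2)+\frac n2\|R\|^2,\qquad
R=\sum_{j=1}^mv_j\gamma(\theta_j)-2\gamma(\tau/J).
$$

The parameter range is $t\in[n,ne^T]$.

**Lemma 4.2.** *The function $\Omega_0$ satisfies (4.1). Moreover, $\|u\|_x^2$ is at least $n(u_s/s)^2$ plus the sum of the squared local norms of the cone barriers.*

The proof is in Appendix A.1.

**Lemma 4.3.** *The initial point $z_n$ has $\tau<-1$. For every $i$, there is a $t\in[n,ne^T]$ such that $z_t$ has $\tau\ge T/2+2$, $y=0$ and $v_i\ge1/2$.*

*Proof.* Stationarity gives $y=0$ on the path. Since $\|R\|\le3$ and $\|s\,\partial_sR\|\le2$, it also gives $|ts-13n|\le6n$. Thus $\tau$ starts below $-1$ and ends above $T-3$. The interval $[T/2+2,T-3]$ has length at least $2\pi J$. By continuity, some point of the path has $\tau$ in this interval and $\tau/J\equiv\theta_i\pmod{2\pi}$.

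Shift the indices cyclically so that $i=0$, and represent them with $|j|\le m/2$. At this point of the path, $v$ is the unique minimizer over the simplex of

$$
-2\sum_j\log v_j+\frac n{2J}\sum_{l=1}^J|\hat v_l-2|^2,\qquad \hat v_l=\sum_jv_je^{\mathrm il\theta_j}.
$$

This function is invariant under $j\mapsto-j$. So $v_j=v_{-j}$, and each $\hat v_l$ is real and at most one. Subtracting the optimality conditions for $v_j$ and $v_0$ gives

$$
\frac2{v_j}-\frac2{v_0}=\frac nJ\sum_{l=1}^J(2-\hat v_l)(1-\cos l\theta_j)\ge\frac nJ\sum_{l=1}^J(1-\cos l\theta_j).
$$

For $|\theta|\le\pi$, we have

$$\frac1J\sum_{l=1}^J(1-\cos l\theta)\ge\frac12\min\{1,(J\theta/\pi)^2\}.$$

When $J|\theta|\le\pi$, this follows from $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. Otherwise it follows from $\sum_l\cos l\theta\le1/(2|\sin(\theta/2)|)\le J/2$. Therefore

$$
\sum_{j\ne0}v_j\le\sum_{j\neq0}\frac4n\Big(1+\frac{m^2}{4J^2j^2}\Big)\le\frac{4m}n+\frac{\pi^2m^2}{3nJ^2}\le\frac12 .\qquad∎
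$$

### 4.3. A Hidden Linear Term

The next lemma gradually adds a linear term to one cone. A query at which that cone has width $v$ obstructs this only on an interval of length proportional to $v$.

Let $\xi=\sqrt n\,\tau$ and $\ell=\sqrt n\,T/2$.

**Lemma 4.4.** *Fix an index $i$, points $x^1,\dots,x^N\in Q$, and a unit vector $\mathbf e$ orthogonal to every $y_i(x^k)$. Put $q=\langle\mathbf e,y_i\rangle$. Suppose that $0<\beta\le c$ and $4\beta\sum_kv_i(x^k)\le\ell/2$. Then there is a smooth bounded $\Psi$ satisfying (4.2) such that:*

1. *near each $x^k$, $\Psi$ is a constant multiple of $q$;*
2. *$\Psi=0$ where $\xi<-2$;*
3. *$\Psi=wq$ where $\xi>\ell+2$, for a constant $w\ge\beta\ell/2$.*

*The constants in (4.2) are absolute provided that $\beta\ell\le5$.*

*Proof.* Write $v=v_i$. Remove from $[0,\ell]$ the intervals of radius $2\beta v(x^k)$ centered at the points $\xi(x^k)$. The remaining set $E$ has measure at least $\ell/2$. Put

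$$\psi(\xi)=\beta\,|E\cap(-\infty,\xi]|,\qquad w=\beta|E|.$$

Fix a smooth probability density $\varphi$ supported in $[-1,1]$. We mollify $\psi$ at a scale that depends on the point:

$$
W(\xi,r)=\int\psi(\xi-rz)\varphi(z)\,\mathrm dz,\qquad
r(x)=\sqrt{\beta^2v^2+q^2/v^2},\qquad
\Psi=q\,W(\xi,r(x)).
$$

At $x^k$ we have $r=\beta v(x^k)$, and $\psi$ is constant within twice this distance of $\xi(x^k)$. So $W(\xi,r(x))$ is constant near $x^k$, which proves property 1. Properties 2 and 3 follow from $r\le\sqrt2$. The bounds (4.2) are verified in Appendix A.2. ∎

*Proof of Theorem 4.1.* Let $\beta=18\epsilon/\ell$. Then $\beta\ell\le5$, and $\beta$ is small when $n$ is large. Suppose that $N\le m\ell/(8\beta)$.

Run the method on $\Omega_0$, and let $x^1,\dots,x^N$ be its queries. Since the widths sum to one at every query, some index $i$ satisfies $\sum_kv_i(x^k)\le N/m$. Choose a unit vector $\mathbf e\in\mathbb R^{N+1}$ orthogonal to all the $y_i(x^k)$, and take $\Psi$ from Lemma 4.4.

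The instances $\Omega_0$ and $\Omega_0+\Psi$ have the same initial point, by property 2. At every query they have the same value and the same derivatives of order at least two, by property 1. So the method returns the same path for both.

Take $t$ from Lemma 4.3 for the index $i$. Let $z_t$ be the exact solution for $\Omega_0$, and let $\hat x$ be the returned point at this $t$. By (2.5) and Lemma 4.2, $s(\hat x)\le\frac32s(z_t)$. Hence $\xi(\hat x)>\ell+2$, and $\Psi=wq$ near $\hat x$.

The two instances therefore have the same Hessian at $\hat x$, while their derivatives in the direction $\mathbf e$ of block $y_i$ differ by $w$. Both decrements are at most $\epsilon$, so

$$
w\le2\epsilon\|\mathbf e\|_{\hat x}\le3\epsilon\|\mathbf e\|_{z_t}=\frac{3\sqrt2\,\epsilon}{v_i(z_t)}<9\epsilon .
$$

This contradicts $w\ge\beta\ell/2=9\epsilon$. Hence

$$N>\frac{m\ell}{8\beta}=\frac{mnT^2}{576\,\epsilon}.$$

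Since $m\ge c\min\{n,\sqrt n\,T\}$, the theorem follows. ∎

## 5. Lower Bounds for Local and Randomized Methods

For local methods, three dimensions suffice and the path need not be long.

**Theorem 5.1.** *There are absolute constants $c,\nu_0>0$ with the following property. Let $\nu\ge\nu_0$, $T\ge30$ and $0<\epsilon\le1/400$. Consider a Hessian-only method that makes at most $N$ queries on three-dimensional instances with linear $f$.*

1. *If it is deterministic and always succeeds locally, then $N\ge cP$.*
2. *If it succeeds locally with probability at least $2/3$ on every instance, then $N\ge cP^{2/3}$.*
3. *If it succeeds with probability at least $2/3$ on every instance, then $N\ge c(P/\nu)^{2/3}$.*

We reduce from the problem of estimating a sum of $L$ unknown numbers, as in the classical lower bounds for quadrature [2].

### 5.1. Encoding a Sum in the Barrier

Let $Q=\{(s,v,y):s>0,\ |y|<v<1\}$, and set

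$$
\Omega_0=-n\log s-n\log(1-v)-\log(v^2-y^2),\qquad f=s-\theta v,\qquad \theta=6e^{-T}.
$$

The parameter range is $t\in[n/3,\ ne^T/3]$. For an integer $L$, put

$$
s_j=e^{-jT/(2L)},\qquad \xi_j=\sqrt n\,(1-s/s_j),\qquad \rho=\frac{\sqrt n\,T}{2L},\qquad q=ny,\qquad\kappa=n\rho^2 .
$$

We will choose $L$ so that $\kappa\le1$.

Fix a smooth function $G$ with $G(z)=0$ for $z\le-1$ and $G(z)=z/2$ for $z\ge1$. Fix a smooth function $\chi$ equal to one on $(-\infty,21]$ and to zero on $[22,\infty)$. For $\sigma\in[-1,1]^L$, define $\omega=\kappa\sum_j\sigma_j$ and

$$
\Psi_j=\rho^3\Big[G\Big(\frac{\xi_j+q}\rho\Big)-G\Big(\frac{\xi_j-q}\rho\Big)\Big],\qquad
\Psi_\sigma=\omega y+\chi(nv)\Big(\sum_{j=1}^L\sigma_j\Psi_j-\omega y\Big).
$$

Each $\Psi_j$ passes from $0$ to $\kappa y$ as $s$ decreases, and its Hessian is supported on two thin slabs. Call $\sigma$ *admissible* if $\kappa|\sum_{j\le k}\sigma_j|\le1$ for all $k$. Let

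$$\mathcal Z=\{nv\le20\}\cup\{s<s_L/2\}.$$

**Lemma 5.2.** *Let $n$ be large and $\kappa\le1$.*

1. *For admissible $\sigma$, the function $\Psi_\sigma$ is bounded, satisfies (4.2), and has $|D\Psi_\sigma[u]|\le\frac32\|u\|_x$.*
2. *$\Psi_\sigma=0$ where $s>2$ and $nv<21$. Also, $\Psi_\sigma=\omega y$ where $s<s_L/2$.*
3. *At each $x\in\mathcal Z$, the Hessian of $\Psi_\sigma$ depends on at most eight entries of $\sigma$, whose indices are determined by $x$.*

The proof is in Appendix A.3.

**Lemma 5.3.** *From a method with $N$ queries one obtains a procedure that reads at most $8N$ entries of $\sigma$. It estimates $\omega$ to within $9\epsilon$ whenever $\sigma$ is admissible and the method succeeds locally on $\Omega_0+\Psi_\sigma$.*

*Proof.* Let $\sigma$ be admissible. By Lemma 5.2(1), a point with decrement at most $1/4$ for $\Omega_0+\Psi_\sigma$ has decrement at most $2$ for $\Omega_0$.

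Consider any point with decrement at most $2$ for $\Omega_0$, and put $\bar v=v/(1-v)$. Testing the gradient against $(s,0,0)$ and $(0,v,y)$ gives

$$
|ts-n|\le2\sqrt n,\qquad |n\bar v-t\theta v-2|\le2(\sqrt n\,\bar v+\sqrt2).
\tag{5.1}
$$

Take $n\ge64$. If $s\ge s_L/2=e^{-T/2}/2$, the first inequality gives $t\theta\le15ne^{-T/2}\le n/2$. The second then gives $nv\le20$. Thus all local queries lie in $\mathcal Z$.

The initial point for $\Omega_0$ has $s=3$ and, by the same argument, $nv\le20$. By Lemma 5.2(2), it is the initial point for every admissible $\sigma$. We can therefore simulate the method by reading eight entries per query, and abort if it queries outside $\mathcal Z$.

Now let $(s,v,y)$ be an accurate output at the last value of $t$, where $t\theta=2n$. By (5.1), $s<s_L/2$, so the barrier equals $\Omega_0+\omega y$ nearby. Testing against $(0,v,y)$ gives

$$|n\bar v-2nv-2+\omega y|\le\tfrac14(\sqrt n\,\bar v+\sqrt2).$$

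Since $|\omega y|\le\bar v$, this implies $2nv\le\frac54n\bar v$, and hence $v\ge3/8$.

Put $p=2y/(v^2-y^2)$. The local norm of $(0,0,1)$ is at most

$$\frac1{v-y}+\frac1{v+y}=|p|+\frac2{v+|y|}\le|p|+\frac{16}3 .$$

Testing against this direction gives $|\omega+p|\le\epsilon(|\omega+p|+19/3)$. So $-p$ is within $9\epsilon$ of $\omega$. ∎

### 5.2. Proof of the Lower Bounds

*Proof of Theorem 5.1.* Let $A=n^2T^2/(160\epsilon)$, so that $\kappa=40\epsilon A/L^2$. In each part we suppose that $8N\le L/2$ and derive a contradiction.

*Part 1.* Take $L=\lfloor A\rfloor$. Then $40\epsilon\le\kappa L\le80\epsilon\le1$, so every $\sigma$ is admissible. Run the procedure of Lemma 5.3 on $\sigma=0$, and then change all unread entries to $1$. The estimate stays the same, but $\omega$ increases by at least $20\epsilon$. One of the two errors exceeds $9\epsilon$, which is a contradiction.

*Part 2.* Take $L=\lfloor A^{2/3}\rfloor$, so that $40\epsilon\le\kappa\sqrt L\le80\epsilon$. Let the $\sigma_j$ be independent uniform signs. By Kolmogorov's maximal inequality, $\sigma$ is inadmissible with probability at most $\kappa^2L\le0.04$.

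Condition on the method's random choices and on the entries it reads. At least $L/2$ independent signs remain, and their sum takes any given value with probability at most $\sqrt{2/L}$. The possible values are spaced two apart. Hence the estimate is within $9\epsilon$ of $\omega$ with probability at most

$$
\Big(\frac{9\epsilon}\kappa+1\Big)\sqrt{\frac2L}\le\frac{9\sqrt2}{40}+\sqrt{\frac2L}\le\frac12 .
$$

By Lemma 5.3, this probability is at least $0.96\cdot\frac23>\frac12$, which is a contradiction.

*Part 3.* Repeat the construction with $q=y$, $\kappa=\rho^2$ and $\chi\equiv1$, and use $A=nT^2/(160\epsilon)$ and $L=\lfloor A^{2/3}\rfloor$. Then $\rho^2\le L^{-1/2}$ is small. As shown in Appendix A.3, Lemma 5.2 now holds with $\mathcal Z=Q$. The simulation in Lemma 5.3 therefore needs no locality, and the argument of part 2 gives $N>L/16$. ∎

## 6. Conclusion

For $T\ge\sqrt\nu$, following a central path deterministically without the gradient of the barrier takes $\Theta(\nu^2T^2/\epsilon)$ Hessians, and the Euler method of [8] attains this bound. One random Hessian per step reduces the cost to its $2/3$ power, up to a logarithmic factor.

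Our bounds do not determine the dependence on $\nu$ for nonlocal methods in two cases: deterministic methods with $T\ll\sqrt\nu$, and randomized methods. The lower bounds also concern the full class of self-concordant barriers, and special barriers can be easier. For example, a logarithmically homogeneous barrier satisfies $\nabla\Omega(x)=-\nabla^2\Omega(x)x$, so its Hessian on the whole cone reveals its gradient.

## Appendix A. Proofs

### A.1. Proof of Lemma 4.2

Let $\eta=|u_s|/s$. Every derivative of $\tau\mapsto\gamma(\tau/J)$ has norm at most one, and $R$ is affine in $v$. Hence

$$\|R\|\le3,\qquad\|D^2R[u]\|\le4\eta^2,\qquad\|D^3R[u]\|\le12\eta^3 .$$

Let $\Omega_{\rm cone}$ be the sum of the cone barriers, which is a $2m$-self-concordant barrier. Then

$$
\begin{aligned}
D^2\Omega_0[u]&=13n\eta^2+D^2\Omega_{\rm cone}[u]+n\|DR[u]\|^2+n\langle R,D^2R[u]\rangle\\
&\ge n\eta^2+D^2\Omega_{\rm cone}[u]+n\|DR[u]\|^2 .
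\end{aligned}
$$

This proves the second claim and positive definiteness. Using it, together with $m\le n$, we obtain

$$|D\Omega_0[u]|\le13n\eta+\sqrt{2m}\,\|u\|_x+3n\|DR[u]\|\le18\sqrt n\,\|u\|_x,$$

$$|D^3\Omega_0[u]|\le26n\eta^3+2\|u\|_x^3+12n\|DR[u]\|\eta^2+36n\eta^3\le76\|u\|_x^3 .$$

Finally, $\Omega_0$ tends to infinity at the boundary because $R$ is bounded. ∎

### A.2. Derivative Bounds for Lemma 4.4

Normalize $\|u\|_x=1$, and let $j\in\{1,2,3\}$.

The first partial derivatives of $W$ are convolutions of $\psi'$ with fixed smooth kernels at scale $r$, and $|\psi'|\le\beta$. Each further derivative falls on the kernel. So every partial derivative of $W$ of order $j$ is at most $C\beta r^{1-j}$ in absolute value.

By Lemma 4.2 and (4.3), the first three derivatives along $u$ of $\xi$, $\beta v$ and $q/v$ are bounded by $C$. The function $r$ is the Euclidean norm of $(\beta v,q/v)$, and $r\le\sqrt2$. Hence $|D^jr[u]|$ and $|D^j\xi[u]|$ are at most $Cr^{1-j}$. The chain rule gives

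$$\big|D^j\big(W(\xi,r)\big)[u]\big|\le C\beta r^{1-j}.$$

The function $q$ is linear, with $|Dq[u]|\le v\le1$ and $|q|\le vr$. Also $0\le W\le w\le5$. The product rule now yields

$$
|D\Psi[u]|\le w+C\beta,\qquad |D^2\Psi[u]|\le C\beta v,\qquad |D^3\Psi[u]|\le C\beta v/r\le C,
$$

where the last step uses $r\ge\beta v$. For small $\beta$, these are the bounds (4.2). Moreover, $|\Psi|\le w$. ∎

### A.3. Proof of Lemma 5.2

Take $n\ge2500$ and $\|u\|_x=1$. Note that $\rho=\sqrt{\kappa/n}\le n^{-1/2}$.

Where $nv>22$, we have $\Psi_\sigma=\omega y$, and the claims follow from (4.3). Suppose then that $nv\le22$. By (4.3), the quantities $|q|$, $|Dq[u]|$ and $|D(nv)[u]|$ are at most $22$.

If $\xi_j<-24$, then $\Psi_j=0$ near $x$. If $\xi_j>24$, then $\Psi_j=\rho^2q=\kappa y$ near $x$. The first case holds for all $j$ when $s>2$, and the second holds for all $j$ when $s<s_L/2$. This proves claim 2.

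Call $j$ *active* if $|\xi_j|\le24$. For active $j$ we have $s/s_j\in[1/2,2]$, so

$$|D\xi_j[u]|\le2,\qquad \xi_j-\xi_{j+1}\ge\rho/2 .$$

There are thus at most $C/\rho$ active indices. The functions $\xi_j\pm q$ are affine, so the second and third derivatives of $\Psi_j$ vanish unless $|\xi_j+q|<\rho$ or $|\xi_j-q|<\rho$. At most eight indices satisfy one of these conditions. Together with claim 2, this proves claim 3.

Each active term satisfies

$$|\Psi_j|+|D\Psi_j[u]|\le C\rho^2,\qquad |D^2\Psi_j[u]|\le C\rho,\qquad |D^3\Psi_j[u]|\le C .$$

The indices with $\xi_j>24$ form an initial segment. For admissible $\sigma$, they contribute $\omega'y$ with $|\omega'|\le1$. Also $|y|$ and $|u_y|$ are at most $22/n$.

It follows that $\sum_j\sigma_j\Psi_j-\omega y$ and its first two derivatives are bounded by $C(\rho+1/n)\le Cn^{-1/2}$, and its third derivative is bounded by $C$. Multiplication by $\chi(nv)$ preserves these bounds up to a constant. Adding the linear term $\omega y$ changes the first derivative by at most one. This proves claim 1 for large $n$.

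Finally, consider the variant $q=y$, $\kappa=\rho^2$, $\chi\equiv1$. Now $|q|$ and $|Dq[u]|$ are at most one on all of $Q$, so the counts above hold everywhere. Near any point, $\Psi_\sigma$ equals $\omega'y$ plus the active terms. The sum of the active terms and its first two derivatives are bounded by $C\rho$, and its third derivative is bounded by $C$. For small $\rho$, all three claims follow with $\mathcal Z=Q$. ∎
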